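# How Much Memory Does a Linear Learner Need to Settle Down?

Claude

*Autonomous unpublished manuscript*

A learner predicts the values of an unknown linear functional of norm at most 1 on an arbitrary sequence of unit vectors. We ask how many vectors it must store if its hypotheses are to converge while its errors tend to 0. We consider deterministic algorithms which use only inner products and linear combinations, and which store scalars free of charge. In dimension $d\ge2$ the answer is exactly $d-1$. In infinite dimension, bounding both the sum of the squared errors and the $q$-variation of the hypotheses takes $(1+o(1))\log\log T/\log(q-1)$ vectors by time $T$ if $2<q<\infty$, and a number of order $\log T$ if $q=2$.

## 1. Introduction

Two things can be asked of a learning algorithm: that its predictions become accurate, and that its model of the unknown function settles down. Mycielski [8, Section 3] showed that these differ even for linear functionals. He compared two algorithms.

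The first, $(L_1)$, is Kaczmarz's rule, which projects the hypothesis onto the solution set of the latest equation. It stores one vector and its squared errors have a finite sum, yet its hypotheses may spiral forever, even in the plane. The second, $(L_2)$, uses Gram–Schmidt orthonormalization to satisfy all past equations. It has the same worst-case error bound, and its hypotheses converge. Mycielski counted this convergence as one of its two advantages, and judged its cost likely to be prohibitive.

We ask how much of that cost convergence really requires. For deterministic coordinate-free algorithms, defined in Section 2, the answers are as follows. Here the target has norm at most 1, the data are exact, and each requirement is imposed on every sequence of inputs.

| Dimension | Errors | Hypotheses | Vectors necessary and sufficient |
|---|---|---|---|
| $2\le d<\infty$ | tend to 0 | converge | exactly $d-1$ |
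| infinite | bounded sum of squares | bounded $q$-variation, $2<q<\infty$ | $(1+o(1))\dfrac{\log\log T}{\log(q-1)}$ by time $T$ |
| infinite | bounded sum of squares | bounded 2-variation | $\Theta(\log T)$ by time $T$ |

The first line (Theorem 6.1) says that in finite dimension not one vector of $(L_2)$ can be saved, although no rate of convergence is demanded. The other lines (Theorems 3.1, 7.1 and 7.2) say how slowly the memory may grow when the convergence has to be quantitative.

Our algorithm projects the target onto a space spanned by earlier hypotheses. This device is known. It goes back to Gearhart and Koshy [6], Rieger [10] used it with a window of recent iterates, and it is related to Haugazeau's method (see [4]). Our contribution to it is the choice of the iterates to be kept, and the resulting variation bound.

The main results are the lower bounds. The known memory bounds for regression and convex optimization [5, 7, 12] count bits, and concern the accuracy attainable from a limited number of samples or queries. They are not comparable with ours, which allow unlimited scalar memory in a problem where one vector already gives the optimal error bound. Stored vectors are counted in [13], for realizing a prescribed first-order method. We know of no earlier lower bound for the question considered here.

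The idea of the proof is that a convergent learner must keep checkpoints at many scales, whether or not it was designed to. We find these checkpoints as Steiner points of its sets of possible futures. We borrow the estimate for Steiner points of nested sets from Bubeck, Klartag, Lee, Li and Sellke [3], and the locking argument from Blum and Blum [1].

## 2. Notation

$H$ is a Hilbert space over $\mathbb K=\mathbb R$ or $\mathbb C$, with inner product linear in the first argument. $P_W$ is the orthogonal projection onto $W$, and $v^\circ=v/\|v\|$. In the real case "unitary" means orthogonal.

The *target* is a vector $a^*\in H$. At time $t=0,1,\dots$ the learner holds a *hypothesis* $a_t$. It then receives a unit vector $\varphi_t$, the *input*, and the scalar $y_t=\langle\varphi_t,a^*\rangle$. Its *error* is
$$e_t=\langle\varphi_t,a^*-a_t\rangle .$$
The *$q$-variation* of a sequence $a=(a_t)$ is
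$$\operatorname{Var}_q(a)=\sup_{t_0<\dots<t_l}\Big(\sum_i\|a_{t_{i+1}}-a_{t_i}\|^q\Big)^{1/q}.$$
If $\operatorname{Var}_q(a)\le M$, then the sequence converges and makes at most $(M/\varepsilon)^q$ successive changes of size at least $\varepsilon$.

A *coordinate-free algorithm* keeps a finite list of vectors and a record of scalars, both initially empty. It operates as follows.

* The hypothesis $a_t$ is a linear combination of the listed vectors.
* When $\varphi_t$ arrives, it is appended to the list. The value $y_t$ and the Gram matrix of the extended list are added to the record.
* The list is then replaced by a finite list of linear combinations of its terms.

All coefficients, and the length of the new list, are arbitrary functions of the record. No continuity or computability is assumed.

We write $k_t$ for the length of the list before $\varphi_t$ arrives, and $V_t$ for its span. Thus
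$$V_0=\{0\},\qquad a_t\in V_t,\qquad V_{t+1}\subseteq V_t+\mathbb K\varphi_t. \tag{1}$$
The *memory* $m(T)$ is the supremum of $k_t$ over $t\le T$, all targets of norm at most 1, and all inputs.

Started at 0, both $(L_1)$ and $(L_2)$ are coordinate-free. So are the usual variants with relaxation, momentum, averaging, or a window of past equations. Randomized algorithms, and algorithms which read coordinates in a fixed basis, are not covered.

## 3. How to Settle Down with Few Vectors

Let $S_0=\{0\},S_1,\dots$ be sets of times, determined by the record, with $t\in S_t$ and $S_{t+1}\subseteq S_t\cup\{t+1\}$. Consider the algorithm
$$a_0=0,\qquad a_{t+1}=\text{the projection of }a^*\text{ onto }\operatorname{span}(\{\varphi_t\}\cup\{a_s:s\in S_t\}). \tag{C}$$

Put $R_t=\|a_t\|^2$. Each $a_s$ is an orthogonal projection of $a^*$, so $\langle a_s,a^*\rangle=R_s$. Hence (C) is coordinate-free, with $k_t\le|S_t|$. For $s\in S_t$ we also have $\langle a_s,a_{t+1}\rangle=\langle a_s,a^*\rangle$, and therefore
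$$\|a_{t+1}-a_s\|^2=R_{t+1}-R_s\qquad(s\in S_t). \tag{2}$$

Fix $2\le q<\infty$. Put $g_0=0$, $\beta_0=1$ and, for $j\ge1$,
$$g_j=1+(q-1)g_{j-1},\qquad \beta_j=4^{-g_j},\qquad T_j=\lfloor\beta_{j-1}^{-1/4}\rfloor .$$
The algorithm $(C_q)$ is (C) with the following rule. At time $T_j$, *marker $j$* is placed on that time. If it lies on $r$, it is moved to the current time $t$ as soon as $R_t-R_r\ge\beta_j$. The set $S_t$ consists of $t$ and the marked times.

**3.1. Theorem on $(C_q)$.** *Let $2\le q<\infty$ and $\|a^*\|\le1$. For every sequence of inputs:*

(i) $\sum_t|e_t|^2\le\|a^*\|^2$;

(ii) $\operatorname{Var}_q(a)<7$;

(iii) *for $t\ge1$,*
$$k_t\le 2+2\log_2(t+1)\quad\text{if }q=2,\qquad k_t\le3+\frac{\log(2\log_2(t+1))}{\log(q-1)}\quad\text{if }q>2 .$$

*Proof.* We have $e_t=\langle\varphi_t,a_{t+1}-a_t\rangle$, so $|e_t|^2\le R_{t+1}-R_t$ by (2). Since $R_t\le\|a^*\|^2$, (i) follows.

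For (ii), suppose first that $T_j\le s\le t$ and $R_t-R_s\le x$. Let $r$ and $r'$ be the positions of marker $j$ at times $s$ and $t$. By (2), both $\|a_s-a_r\|$ and $\|a_t-a_{r'}\|$ are at most $\sqrt{\beta_j}$. Between consecutive positions of the marker, $R$ increases by some $\Delta\ge\beta_j$, and the hypothesis is displaced by $\sqrt\Delta\le\Delta/\sqrt{\beta_j}$. As $R_{r'}-R_r\le x+\beta_j$, we get
$$\|a_t-a_s\|\le x/\sqrt{\beta_j}+3\sqrt{\beta_j}. \tag{3}$$

Now let $s<t$ be arbitrary and put $x=R_t-R_s\le1$. If $x=0$, then $a_t=a_s$. Otherwise choose $j\ge1$ with $\beta_j<x^{2/q}\le\beta_{j-1}$. Since $\beta_j=\beta_{j-1}^{q-1}/4$, the right side of (3) is at most $5x^{1/q}$. This bounds the displacement over the part of $[s,t]$ after $T_j$. Each remaining step, with $s\le u<\min(t,T_j)$, satisfies
$$\|a_{u+1}-a_u\|\le\sqrt x\le\sqrt{\beta_{j-1}}\le T_j^{-2}\le(u+1)^{-2}.$$
Thus in all cases
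$$\|a_t-a_s\|\le5(R_t-R_s)^{1/q}+\sum_{s\le u<t}(u+1)^{-2}.$$
Minkowski's inequality gives $\operatorname{Var}_q(a)\le5+\pi^2/6<7$.

Finally, $T_j\le t$ implies $g_{j-1}<2\log_2(t+1)$. For $q=2$ we have $g_{j-1}=j-1$, and in general $g_{j-1}\ge(q-1)^{j-2}$ for $j\ge2$. This gives (iii). ∎

**3.2. Comments.** 1. The bound (i) is the one proved in [8] for both $(L_1)$ and $(L_2)$. The increments of $(L_2)$ are orthogonal, so its 2-variation is at most $\|a^*\|$. Thus $(C_2)$ keeps bounded 2-variation with logarithmic memory.

2. Checkpoints at geometrically spaced values of a monotone quantity are familiar from streaming algorithms [2]. For $q>2$ our spacing is doubly exponential.

3. One marker with threshold $\varepsilon^2/4$ moves only finitely often. So two vectors secure (i) and $\limsup_{s,t\to\infty}\|a_s-a_t\|\le\varepsilon$. Likewise, $(L_1)$ with errors below $\varepsilon$ ignored (the algorithm $(L_3)$ of [8]) makes finitely many changes. So one vector secures convergence and $\limsup|e_t|\le\varepsilon$. Theorem 6.1 shows that the cost jumps to $d-1$ at $\varepsilon=0$.

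## 4. How to Steer a Learner

In this section and the next, fix a coordinate-free algorithm and a unit vector $a^*$ such that $e_t\to0$ for every sequence of inputs. Fix also a closed subspace $E\perp a^*$.

For a finite-dimensional $W\subseteq E$ and $p\in W$, put
$$\Gamma(W,p)=\{v+\langle v,p\rangle a^*:v\in W\}.$$
The subspaces of $\Gamma(W,p)$ are the spaces $\Gamma(W',P_{W'}p)$ with $W'\subseteq W$. The vector $a^*-p$ is orthogonal to $\Gamma(W,p)$, so the projection of $a^*$ onto $\Gamma(W,p)$ is
$$\pi(p)=\frac{p+\|p\|^2a^*}{1+\|p\|^2}=a^*-\frac{a^*-p}{\|a^*-p\|^2}.$$
The inversion identity $\big\|x/\|x\|^2-y/\|y\|^2\big\|=\|x-y\|/(\|x\|\|y\|)$ gives
$$\|p-p'\|\le2\|\pi(p)-\pi(p')\|\qquad(\|p\|,\|p'\|\le1). \tag{4}$$

We define *walks* by induction. A walk $\sigma$ is a finite sequence of nonzero vectors of $E$, its *steps*. Its *cost* $Q(\sigma)$ is the sum of their squared norms. To each walk we attach a finite sequence of inputs, of length $t(\sigma)$, after which
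$$V_{t(\sigma)}=\Gamma(W(\sigma),p(\sigma)),\qquad p(\sigma)\in W(\sigma),\qquad\|p(\sigma)\|^2\le Q(\sigma)\le1 .$$
In particular $k_{t(\sigma)}\ge\dim W(\sigma)$. The empty walk has no inputs.

Let $\sigma$ be a walk, and write $W=W(\sigma)$, $p=p(\sigma)$. For $0\ne h\in E$, the sequence $\sigma h$ is a walk when
$$h\perp W\qquad\text{and}\qquad Q(\sigma)+\|h\|^2\le1.$$
Put $F=\Gamma(W+\mathbb Kh,\,p+h)$ and $b=\pi(p+h)$. Then $F\supseteq V_{t(\sigma)}$. The inputs of $\sigma h$ continue those of $\sigma$ by the rule
$$\text{as long as }\|b-a_t\|>\|h\|^2/2,\ \text{ show }\varphi_t=(b-a_t)^\circ. \tag{5}$$
By (1), all these inputs and all stored vectors lie in $F$. Since $b=P_Fa^*$, each of these inputs causes the error $e_t=\|b-a_t\|>\|h\|^2/2$. Hence (5) stops, at a time $t=t(\sigma h)$.

At that time $V_t=\Gamma(W',p')$, where $W'\subseteq W+\mathbb Kh$ and $p'=P_{W'}(p+h)$. We put $W(\sigma h)=W'$ and $p(\sigma h)=p'$. Since $\|p'\|^2\le\|p+h\|^2=\|p\|^2+\|h\|^2\le Q(\sigma h)$, the induction is complete.

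**4.1. Lemma.** (i) *$W(\sigma h)\subseteq W(\sigma)+\mathbb Kh$ and $\|p(\sigma h)-p(\sigma)-h\|\le\|h\|^2$.*

(ii) *Let $U$ be a unitary map of $E$ fixing $W(\sigma)$ pointwise. Applying $U$ to all steps after $\sigma$ defines a cost-preserving bijection $\sigma\tau\mapsto\sigma(U\tau)$ of the extensions of $\sigma$, and*
$$W(\sigma(U\tau))=UW(\sigma\tau),\qquad p(\sigma(U\tau))=Up(\sigma\tau).$$

(iii) *If $(a_t)$ converges for every sequence of inputs, then $p$ converges along every infinite sequence whose finite initial segments are walks.*

(iv) *Suppose that $\sum|e_t|^2\le M$ and $\operatorname{Var}_q(a)\le M$ for every sequence of inputs. Then along every walk $\operatorname{Var}_q(p)\le M_1:=2M+2$. If all steps of $\sigma$ have norm at least $\delta$, then $t(\sigma)\le4M\delta^{-4}$.*

*Proof.* When (5) stops, $\pi(p')=P_{V_t}b$ and $a_t\in V_t$. Hence
$$\|b-\pi(p')\|^2+\|\pi(p')-a_t\|^2=\|b-a_t\|^2\le(\|h\|^2/2)^2. \tag{6}$$
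The bound on the first term, with (4), gives (i).

For (ii), extend $U$ by the identity on $E^\perp$. It then fixes $a^*$ and the vectors stored at time $t(\sigma)$. If all later inputs are replaced by their images under $U$, the values $y_t$ and the Gram matrices are unchanged, by induction on $t$. So the stored vectors and hypotheses are replaced by their images. The rule (5) commutes with $U$, and (ii) follows.

By the second term of (6), along a walk $\pi(p(\sigma))$ differs from $a_{t(\sigma)}$ by vectors whose norms sum to at most $1/2$. With (4), this gives (iii) and the variation bound in (iv). The last assertion holds because each input causes an error larger than $\delta^2/2$. ∎

We call the bijections in (ii) the *symmetries at $\sigma$*. One of them is the *reflection* $U=2P_{W(\sigma)}-I$, which changes the sign of the next step.

## 5. How to Find a Learner's Checkpoints

Now let $\dim E=n$ with $1\le n<\infty$, and let $\nu\le2n$ be the real dimension of $E$. For a nonempty bounded $K\subseteq E$, put $\ell_K(\theta)=\sup_{x\in K}\operatorname{Re}\langle x,\theta\rangle$ and
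$$\operatorname{st}(K)=\nu\int\ell_K(\theta)\,\theta\,d\theta,\qquad \operatorname{wd}(K)=\nu\int\ell_K(\theta)\,d\theta ,$$
where $d\theta$ is the uniform probability measure on the unit sphere. The *Steiner point* $\operatorname{st}(K)$ lies in the closed convex hull of $K$ (see [11] or [3, Section 2]).

From the definitions, $\operatorname{st}(UK)=U\operatorname{st}(K)$ and $\operatorname{wd}(UK)=\operatorname{wd}(K)$ for unitary $U$. Also $0\le\operatorname{wd}(K)\le\nu r$ if $K$ lies in a ball of radius $r$. Finally, as observed in [3], the inequality $\ell_{K'}\le\ell_K$ gives
$$\|\operatorname{st}(K)-\operatorname{st}(K')\|\le\operatorname{wd}(K)-\operatorname{wd}(K')\qquad(\varnothing\ne K'\subseteq K). \tag{7}$$

For $\beta>0$ with $Q(\sigma)+\beta\le1$, the *cone* $[\sigma,\beta]$ consists of $\sigma$ and its extensions of cost at most $Q(\sigma)+\beta$. Its *root* is $\sigma$, its *budget* is $\beta$, and its *radius* is the supremum of $\|p(\rho)-p(\sigma)\|$ over its members $\rho$. A *subcone* is a cone $[\tau,\gamma]$ with $\tau\in[\sigma,\beta]$ and $Q(\tau)+\gamma\le Q(\sigma)+\beta$.

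A *potential* on a cone is a bounded real function $G$ which does not increase under extension and is invariant under the symmetries at members of the cone. Its *slope* on $[\sigma,\beta]$ is the supremum of $(G(\sigma)-G(\rho))/\beta$ over $\rho\in[\sigma,\beta]$.

For a cone $C$ and $\rho\in C$, let $K_C(\rho)$ be the set of values of $p$ at $\rho$ and at its extensions in $C$. Put
$$s_C(\rho)=\operatorname{st}(K_C(\rho)),\qquad w_C(\rho)=\operatorname{wd}(K_C(\rho)).$$
By 4.1(ii), $w_C$ is a potential on $C$, and $K_C(\rho)$ is invariant under the reflection at $\rho$. Its Steiner point is therefore fixed by that reflection, which means that
$$s_C(\rho)\in W(\rho). \tag{8}$$
Thus $s_C$ behaves like a checkpoint. By (8) it is always in memory, and by (7) its total movement is finite.

**5.1. Lemma.** *Let $G$ be a potential of slope at most $\Lambda$ on $[\sigma,\beta]$, and let $0<\gamma\le\beta/n$. Then $G$ has slope at most $(1+1/n)\Lambda$ on some subcone of budget $\gamma$.*

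*Proof.* Put $N=\lfloor\beta/\gamma\rfloor\ge n$. If there were no such subcone, $N$ successive extensions, each costing at most $\gamma$, would decrease $G$ by more than $N(1+1/n)\Lambda\gamma\ge\Lambda\beta$. ∎

**5.2. Lemma.** *Let $B=[\sigma,\beta]$ with $\delta^2<\beta\le\delta/2$, and let $z\in E$ be a unit vector orthogonal to $W(\sigma)$. Let $B^+$ be the cone of budget $\beta-\delta^2$ whose root is $\sigma$ followed by the step $\delta z$. Every subcone of $B^+$ is carried, by symmetries at members of $B^+$, onto a subcone of $B^+$ whose root $\tau$ satisfies*
$$\operatorname{Re}\langle p(\tau),z\rangle\ge\delta/2.$$
*The budget, the radius, and the slope of every potential on $B$ are preserved.*

*Proof.* Go in order through the steps of the root which come after $\delta z$. Whenever a step $h$ has $\operatorname{Re}\langle h,z\rangle<0$, apply the reflection at the walk preceding it. In the end all these steps have $\operatorname{Re}\langle h,z\rangle\ge0$. Since $p(\sigma)\perp z$, 4.1(i) gives $\operatorname{Re}\langle p(\tau),z\rangle\ge\delta-\beta\ge\delta/2$. The last assertion follows from 4.1(ii). ∎

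From now on $\eta=1/(5n)$.

**5.3. Lemma.** *Let $B_1,C_1,\dots,B_n,C_n$ be cones, each a subcone of the preceding one, with roots $\sigma_1,\tau_1,\dots,\sigma_n,\tau_n$. Suppose that there are numbers $\delta_i>0$ and unit vectors $z_i\in E$, $z_i\perp W(\sigma_i)$, such that for each $i$:*

(a) *$w_{C_l}(\sigma_i)-w_{C_l}(\rho)\le\eta\delta_i$ for $1\le l<i$ and $\rho\in B_i$;*

(b) *$C_i$ has radius at most $\eta\delta_i$, and $\operatorname{Re}\langle p(\tau_i),z_i\rangle\ge\delta_i/2$.*

*Then $W(\tau_n)=E$.*

*Proof.* Put $s_0=0$ and $s_l=s_{C_l}(\tau_n)$. By (8), these vectors lie in $W(\tau_n)$. Fix $i$.

For $1\le l<i$, the vector $s_{C_l}(\sigma_i)$ is orthogonal to $z_i$ by (8). It lies within $\eta\delta_i$ of $s_l$ by (7) and (a). So $|\langle s_l,z_i\rangle|\le\eta\delta_i$ for $0\le l<i$.

For $l\ge i$, the vector $s_l$ lies in the closed convex hull of $p(C_i)$. So $\|s_l-p(\tau_i)\|\le\eta\delta_i$.

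The differences $x_l=s_l-s_{l-1}$ therefore satisfy
$$|\langle x_l,z_i\rangle|\le2\eta\delta_i\quad(l\ne i),\qquad|\langle x_i,z_i\rangle|\ge(\tfrac12-2\eta)\delta_i>2(n-1)\eta\delta_i .$$
The matrix $(\langle x_l,z_i\rangle)_{i,l}$ is strictly diagonally dominant, hence invertible. So $x_1,\dots,x_n$ are linearly independent. ∎

## 6. The Cost of Convergence

**6.1. Theorem on Convergence.** *Let $\dim H=d$, where $2\le d<\infty$.*

(i) *Suppose that, for some unit target and every sequence of inputs, a coordinate-free algorithm has $e_t\to0$ and convergent hypotheses. Then on some sequence of inputs it stores at least $d-1$ vectors at some time.*

(ii) *There is a coordinate-free algorithm which never stores more than $d-1$ vectors and which, for all targets and inputs, has $\sum|e_t|^2\le\|a^*\|^2$ and convergent hypotheses.*

*Proof.* For (ii), use $(L_2)$, whose hypothesis is the projection of $a^*$ onto the span of the past inputs. While this span is proper, store an orthonormal basis of it. The inner products of this basis with $a^*$ can be computed from the record. Once the span is $H$, store only $a^*$. The hypothesis changes at most $d$ times, and the error bound follows as in 3.1(i).

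For (i), let $E$ be the orthogonal complement of $a^*$, so that $n=d-1$. It suffices to find a walk with $W(\sigma)=E$. Suppose there is none. We construct the cones of Lemma 5.3, starting from $C_0=[\varnothing,1]$.

Given $C_{i-1}$, the potential $G=\sum_{1\le l<i}w_{C_l}$ has some finite slope $\Lambda$ on it. Choose $\delta_i>0$ so small that $2n\delta_i^2$ is at most the budget of $C_{i-1}$, that $\delta_i\le1/4$, and that $4\Lambda\delta_i\le\eta$. By Lemma 5.1 there is a subcone $B_i=[\sigma_i,2\delta_i^2]$ on which $G$ drops by at most $4\Lambda\delta_i^2\le\eta\delta_i$. Each term of $G$ is nonincreasing, so (a) holds.

Choose a unit vector $z_i\in E$ orthogonal to $W(\sigma_i)$, and form the cone $B_i^+=[\rho_0,\delta_i^2]$ of Lemma 5.2. This cone has a subcone of radius at most $\eta\delta_i$. For otherwise we could choose successively
$$\rho_{j+1}\in[\rho_j,\,2^{-j-1}\delta_i^2]\quad\text{with}\quad\|p(\rho_{j+1})-p(\rho_j)\|>\eta\delta_i,$$
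contrary to 4.1(iii). (This is the locking argument of [1].) Lemma 5.2 turns that subcone into a cone $C_i$ satisfying (b).

After $n$ stages Lemma 5.3 gives $W(\tau_n)=E$, a contradiction. ∎

**6.2. Comments.** 1. Apply (i) to finite-dimensional subspaces containing $a^*$. It follows that in infinite dimension bounded memory cannot secure $e_t\to0$ together with even weak convergence. No rate of growth is forced by convergence alone: if (C) keeps forever an infinite set of times, however sparse, then $(a_t)$ is Cauchy by (2).

2. Infinitely many input directions are needed in (i). For inputs drawn from a finite set, $(L_1)$ itself converges [9].

## 7. The Cost of Bounded Variation

Throughout this section $H$ is infinite-dimensional. We consider a coordinate-free algorithm for which there are a unit target and a constant $M\ge1$ such that
$$\sum_t|e_t|^2\le M\quad\text{and}\quad\operatorname{Var}_q(a)\le M\qquad\text{for every sequence of inputs.} \tag{9}$$
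By Theorem 3.1, $(C_q)$ satisfies (9) with $M=7$.

**7.1. Theorem on $q$-Variation.** *If $2<q<\infty$ and (9) holds, then*
$$\liminf_{T\to\infty}\frac{m(T)}{\log\log T}\ge\frac1{\log(q-1)} .$$

*Proof.* Fix $n\ge1$ and an $n$-dimensional $E\perp a^*$. With $g_i$ as in Section 3, put, for $0\le i\le n$,
$$\Lambda=21(M_1^q+n),\qquad\Lambda_i=(1+1/n)^{3i}(M_1^q+i)\le\Lambda,\qquad\kappa=\frac{\eta^{q+1}}{(n+1)\Lambda^2},$$
$$\delta_i=\kappa^{g_i},\qquad\gamma_i=(\eta\delta_i)^q/\Lambda,\qquad\lambda_i=\gamma_i/\delta_i .$$
The numbers $\delta_i$ and $\lambda_i$ decrease and are at most 1. Since $\delta_i=\kappa\delta_{i-1}^{q-1}$ for $i\ge1$,
$$(n+1)\Lambda\delta_i=\eta\lambda_{i-1}. \tag{10}$$
In particular,
$$(n+1)\delta_i^2\le\min(\gamma_{i-1}/n,\ \delta_i/2),\qquad\gamma_i\le\delta_i^2. \tag{11}$$

Admit only walks all of whose steps have norm at least $\delta_n$. This class is closed under initial segments and symmetries. So Section 5 applies to it unchanged, provided that $\delta\ge\delta_n$ in Lemma 5.2. We claim that some such walk has $W(\sigma)=E$. Suppose not.

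Let $\Phi(\sigma)$ be the supremum of $\sum_j\|p(\rho_{j+1})-p(\rho_j)\|^q$ over all finite chains of successive extensions beginning at $\rho_0=\sigma$. By 4.1(ii) and (iv), $\Phi$ is a potential on $C_0=[\varnothing,1]$ with values in $[0,M_1^q]$. Whenever $\rho$ extends $\sigma$,
$$\|p(\rho)-p(\sigma)\|^q\le\Phi(\sigma)-\Phi(\rho). \tag{12}$$

We construct the cones of Lemma 5.3 so that $C_i$ has budget $\gamma_i$ for $i\ge1$, and so that
$$G_i=\Phi+\sum_{1\le l\le i}\lambda_lw_{C_l}$$
has slope at most $\Lambda_i$ on $C_i$. The slope bound holds for $i=0$, and the budget of $C_0$ is at least $\gamma_0$.

Let $C_{i-1}$ be given. By (11) and Lemma 5.1, it has a subcone $B_i=[\sigma_i,(n+1)\delta_i^2]$ on which $G_{i-1}$ has slope at most $(1+1/n)\Lambda_{i-1}\le\Lambda$. By (10), $G_{i-1}$ drops on $B_i$ by at most $\eta\lambda_{i-1}\delta_i$. As $\lambda_l\ge\lambda_{i-1}$ for $l<i$, condition (a) follows.

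Choose a unit vector $z_i\in E$ orthogonal to $W(\sigma_i)$, and form $B_i^+$. Its budget is $n\delta_i^2$, so the slope of $G_{i-1}$ on it is at most $(1+1/n)^2\Lambda_{i-1}$. By (11) and Lemmas 5.1 and 5.2, it has a subcone $C_i=[\tau_i,\gamma_i]$ with $\operatorname{Re}\langle p(\tau_i),z_i\rangle\ge\delta_i/2$ on which that slope is at most $(1+1/n)^3\Lambda_{i-1}\le\Lambda$.

By (12), the radius of $C_i$ is at most $(\Lambda\gamma_i)^{1/q}=\eta\delta_i$, so (b) holds. It follows that $0\le w_{C_i}\le2n\eta\delta_i\le\delta_i$. Hence $\lambda_iw_{C_i}$ has slope at most 1 on $C_i$, and $G_i$ has slope at most $(1+1/n)^3\Lambda_{i-1}+1\le\Lambda_i$. This completes the construction, and Lemma 5.3 proves the claim.

By 4.1(iv), we now have $m(T)\ge n$ whenever $T\ge4M\kappa^{-4g_n}$. Since $g_n\le(q-1)^n/(q-2)$, it is enough that
$$\log T\ge A\,(q-1)^n\log(n+1),$$
where $A$ depends only on $M$ and $q$. For fixed $0<\varepsilon<1$ and large $T$, this holds with $n=\lfloor(1-\varepsilon)\log\log T/\log(q-1)\rfloor$. ∎

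For $q=2$ the same construction yields only the order $\log T/\log\log T$. A different argument gives the right order.

**7.2. Theorem on 2-Variation.** *If (9) holds with $q=2$, then $m(T)\ge c\log T$ for all large $T$, where $c>0$ depends only on $M$.*

*Proof.* Let $E$ be the orthogonal complement of $a^*$. Put $N=2^J$ and $\delta=N^{-1/2}$. Call a walk *uniform* if its steps are $\delta u_1,\delta u_2,\dots$ with unit vectors $u_i$. Write $W_i$ for the value of $W$ after $i$ steps. By 4.1(i) and (iv), the partial sums of the steps have 2-variation at most $M_2:=M_1+1$.

For $r\le i$ define
$$x(r,r)=0,\qquad x(r,i+1)=P_{W_{i+1}}\big(x(r,i)+u_{i+1}\big).$$
The numbers $\|x(r,i)\|$ are the same for all uniform walks. Indeed, a symmetry applied after step $l$ fixes $W_l$ pointwise, so it either leaves $x(r,i)$ unchanged or replaces it by its image. Moreover, any two uniform walks of equal length are connected by symmetries, since the first steps at which they differ have equal norms and are orthogonal to the same $W_l$.

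Fix $j$ with $0\le j\le J$, put $\ell=2^j$, and divide $(0,N]$ into blocks $(r,r+\ell]$. For each block put
$$D_r=1+\max_{r\le i<r+\ell}\|x(r,i)\|^2 .$$
We show that any uniform walk of length $r$ can be continued uniformly so that
$$\|u_{r+1}+\dots+u_{r+\ell}\|\ge\ell/\sqrt{D_r}. \tag{13}$$

Take a unit vector $z\in E$ orthogonal to $W_r$. We maintain the identity $P_{W_i}z=x(r,i)/\sqrt{D_r}$, which holds for $i=r$. If it holds for some $i<r+\ell$, then the component of $z$ orthogonal to $W_i$ has squared norm at least $1/D_r$. As $W_i$ has infinite codimension in $E$, there is a unit vector $u_{i+1}\perp W_i$ in $E$ with $\langle z,u_{i+1}\rangle=1/\sqrt{D_r}$. The projection of $z$ onto $W_i+\mathbb Ku_{i+1}$ is then $(x(r,i)+u_{i+1})/\sqrt{D_r}$. This space contains $W_{i+1}$, so the identity persists. Taking the inner product of the sum with $z$ gives (13).

Doing this in each block in turn, we obtain $\sum_r\delta^2\ell^2/D_r\le M_2^2$. This says that the mean of $\ell/D_r$ over the blocks is at most $M_2^2$. By Jensen's inequality, the mean of $(D_r/\ell)^2$ is at least $M_2^{-4}$.

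For $r\le i<r+\ell$, the numbers $1+\|x(r,i)\|^2$ start at 1, increase by at most 1 at each step, and reach $D_r$. Their sum is therefore at least $D_r^2/2$. With $r_j(i)=2^j\lfloor i/2^j\rfloor$, we conclude that
$$\frac1N\sum_{i=0}^{N-1}2^{-j}\big(1+\|x(r_j(i),i)\|^2\big)\ge\frac1{2M_2^4}. \tag{14}$$
Since the norms do not depend on the walk, (14) holds for all $j$ on any one uniform walk of length $N$.

Fix such a walk. Define linear maps $A_i:\mathbb K^i\to W_i$ by $A_0=0$ and
$$A_i(c_1,\dots,c_i)=P_{W_i}\big(A_{i-1}(c_1,\dots,c_{i-1})+c_iu_i\big).$$
They are contractions, because $u_i\perp W_{i-1}$. Also $x(r,i)=A_i\mathbf 1_{(r,i]}$.

For fixed $i$, the vectors $f_j=2^{-j/2}\mathbf 1_{(r_j(i),i]}$ satisfy $0\le\langle f_j,f_l\rangle\le2^{-|j-l|/2}$. Their Gram matrix has row sums less than 6, and hence norm less than 6. So, in terms of the Hilbert–Schmidt norm,
$$\sum_{j=0}^J2^{-j}\|x(r_j(i),i)\|^2=\sum_{j=0}^J\|A_if_j\|^2\le6\|A_i\|_{\mathrm{HS}}^2\le6\dim W_i .$$
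Summing (14) over $j$ gives
$$\frac{J+1}{2M_2^4}\le2+6\max_i\dim W_i .$$
By 4.1(iv), the walk uses at most $4MN^2=M4^{J+1}$ inputs. Taking the largest $J$ with $M4^{J+1}\le T$ proves the theorem. ∎

**7.3. Comments.** 1. Theorems 3.1 and 7.1 have the same leading constant because the same recursion governs both. A checkpoint at scale $\delta$ can control the movement of the hypothesis down to scale about $\delta^{q-1}$. Below that scale another checkpoint is needed.

2. PROBLEM. For $q>2$, is the optimal memory $\log\log T/\log(q-1)+O(1)$? For $q=2$, how does the best coefficient of $\log T$ depend on $M$?

3. PROBLEM. Our inputs are built from knowledge of the learner's state. Can a randomized coordinate-free algorithm, storing fewer than $d-1$ vectors, secure $e_t\to0$ and convergence with probability 1 on every sequence of inputs fixed in advance?
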